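\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\Witt}{\operatorname{Witt}}
\newcommand{\Ker}{\operatorname{Ker}}

\begin{document}

\title{A periodic table of sweet spots for finite-range free fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}
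\maketitle

\begin{abstract}
At the sweet spot of Kitaev's chain, zero-energy boundary modes have finite support whatever the boundary condition. We determine which free-fermion topological phases contain such a point, in all ten symmetry classes and all dimensions, for translation-invariant finite-range Hamiltonians and up to the addition of atomic bands. The property amounts to the Hamiltonian having a finite-range inverse. We show that {\em every phase in one and two dimensions has a sweet spot}, the chiral ones included, whereas {\em no strong phase in three dimensions has one}. In dimension $2n\geq 4$, the admissible strong phases are those whose $n$th Chern number is a multiple of $2^{n-1}$ or $2^n$, depending on the class. We then prove that a missing sweet spot cannot be approached. For a fixed number of bands and a fixed range, the largest decay length of zero-energy evanescent waves has a positive lower bound on the phase, independent of the couplings and of the gap. For three-dimensional phases with a winding number, $d$ bands and range $r$, it is at least $1/(5d^2r^2)$. The absence of sweet spots in strong three-dimensional phases also holds without translation symmetry. As an application, we find all zero modes of a two-band chiral superconductor with an arbitrary configuration of vortices.
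\end{abstract}

\section{Introduction}

The Majorana chain \cite{kitaev01} has a point in parameter space, its ``sweet spot'', at which the boundary zero modes have no exponential tails. The two ends of a finite chain then do not hybridize at all. Cobanera, Alase, Ortiz and Viola \cite{caov} placed this phenomenon within a general theory of corner-modified banded block-Toeplitz matrices. In the regular case, the solutions of their bulk equation are spanned by {\em extended} solutions, which carry a non-unitary representation of the translation group, and {\em emergent} solutions, which have finite support. At the sweet spot there are no extended solutions of zero energy. Hence no boundary condition can produce a zero mode with a tail.

Reference~\cite{caov} closes by asking how the theory extends to higher dimensions, and how non-unitary translation symmetry is related to the topological classification of free fermions. We address a question that belongs to both problems: {\em which topological phases force extended solutions to exist at the Fermi level?} We call a finite-range Hamiltonian {\em sweet} if it has no such solutions. The question breaks into three tasks.

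\smallskip
$\bullet$ {\bf Task I:} {\it Characterize sweet Hamiltonians.} A gapped, translation-invariant Hamiltonian is sweet exactly when its inverse has finite range, and exactly when its surface zero modes have finite depth for all boundary conditions (Theorem~\ref{thm:char}). Zero-energy states bound to distant edges, holes or vortices then decouple exactly.

$\bullet$ {\bf Task II:} {\it Find the phases that contain a sweet Hamiltonian.} Theorem~\ref{thm:table} does this for every class of the tenfold way and every dimension, weak invariants included. Phases are understood in the usual stable sense. All phases in dimensions one and two qualify, among them the Chern insulators, the chiral superconductors and the quantum spin Hall insulator. In three dimensions a phase qualifies if and only if its strong invariant vanishes. In higher even dimensions there are divisibility conditions. For example, a four-dimensional quantum Hall phase qualifies if and only if its second Chern number is even.

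$\bullet$ {\bf Task III:} {\it Decide whether the remaining phases can come arbitrarily close.} With the number of bands and the range fixed, they cannot, even if the gap is allowed to shrink (Theorem~\ref{thm:depth}). In a strong topological insulator, therefore, some zero-energy evanescent wave has a decay length that no tuning of the couplings can push below a positive threshold. The threshold is not explicit in general. We give an explicit one for three-dimensional phases with a winding number (Theorem~\ref{thm:explicit}).

\smallskip
Earlier work on strict locality has concentrated on flat bands and on the ground state, and its conclusions are negative. An isolated flat band of a finite-range Hamiltonian has no Chern number \cite{chen,dubail}. Neither does a gapped ground state with finite-range correlations \cite{bk}. The closest result to ours is Read's theorem \cite{read}, according to which compactly supported Wannier functions realize, in all ten classes, only the topology inherited from one dimension. The Majorana chain at its sweet spot has both flat bands and a finite-range inverse, but only the second property is needed to localize zero modes. Keeping only that property moves the first obstruction from two dimensions to three. On the constructive side, Bauer and Reuther \cite{bauer} found compact Majorana vortex modes at a special coupling of the Yao--Kivelson model, and a constant Bloch determinant is known to occur for kagome dimers \cite{wangwu}. In one dimension, zero modes under arbitrary boundary conditions have been analyzed in all classes by Wiener--Hopf factorization \cite{alase23}, a tool that is not available in several variables.

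Our substitute for factorization is the Witt group of Hermitian forms over Laurent polynomial rings. We import its structure from the work of Shaneson, Novikov and Ranicki \cite{shaneson,novikov,ranicki73}. It has long been known in topology that such forms can define non-trivial bundles on the torus \cite{gm,lusztig}. Our basic $2\times2$ example is a variant of a form due to Ranicki, recorded in Ref.~\cite{gromov}. The powers of two that we find reflect a known factor of two between the periodicities of $K$- and $L$-theory \cite{ln,lns}. What we add is the connection with boundary modes, the exact image of these groups in the tenfold way, and the lower bounds of Task III.

Section~\ref{sec:prelim} fixes notation and states the results that we quote. Tasks I and II are completed in Sec.~\ref{sec:structure}, and Task III in Sec.~\ref{sec:depth}. Section~\ref{sec:app} treats the vortices of a chiral superconductor. The Appendix removes translation symmetry from the three-dimensional no-go theorem.

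\section{Preliminaries}
\label{sec:prelim}

\subsection{Multilevel block-Laurent Hamiltonians}

Throughout, $D\geq1$ is the dimension of space and $\F$ is $\R$, $\CC$ or the quaternions $\HH$. Quaternionic matrices are regarded, when needed, as complex matrices of twice the size. Let $\Lambda_\F\equiv\F[w_1^{\pm1},\dots,w_D^{\pm1}]$, with central variables $w_j$. For a matrix $q=\sum_{x\in\Z^D}q_xw^x$ over $\Lambda_\F$ we write
\[
q^\dagger\equiv\sum_x q_x^\dagger w^{-x},\qquad\mbox{and, if $\F=\CC$,}\qquad q^{\rm t}\equiv\sum_x q_x^{T} w^{-x}.
\]
The matrix has {\em range} $r\geq1$ if $q_x=0$ whenever $\max_j|x_j|>r$. All distances refer to this norm.

A {\em Hamiltonian} with $d$ bands is a $d\times d$ matrix $H=\sum_x h_xw^x=H^\dagger$ over $\Lambda_\CC$. It induces the banded block-Laurent transformation $(\bm H\psi)_x=\sum_y h_y\psi_{x+y}$ of the space of {\em all} sequences $\psi:\Z^D\to\CC^d$. The map $H\mapsto\bm H$ respects products. The Fermi level is at zero energy, and $H$ is {\em gapped} if it is invertible at every point $w=e^{ik}$ of the Brillouin torus.

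In a suitable basis, a Hamiltonian in one of the ten symmetry classes is encoded by a square matrix $q$ over $\Lambda_\F$, its {\em symbol}, as shown in Table~\ref{tab:forms} \cite{srfl,read}. Seven classes have a constraint $q^*=\varepsilon q$, where $\varepsilon=\pm1$ and $*$ is $\dagger$ or ${\rm t}$. We call these the {\em form classes}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Classes & $\F$, respectively & Constraint & Hamiltonian\\ \hline
A, AI, AII & $\CC,\ \R,\ \HH$ & $q^\dagger=q$ & $q$\\
D, C & $\R,\ \HH$ & $q^\dagger=-q$ & $iq$\\
CI & $\CC$ & $q^{\rm t}=q$ & $\left[\begin{smallmatrix}0&q\\ q^\dagger&0\end{smallmatrix}\right]$\\
DIII & $\CC$ & $q^{\rm t}=-q$ & $\left[\begin{smallmatrix}0&q\\ q^\dagger&0\end{smallmatrix}\right]$\\
AIII, BDI, CII & $\CC,\ \R,\ \HH$ & none & $\left[\begin{smallmatrix}0&q\\ q^\dagger&0\end{smallmatrix}\right]$\\[2pt] \hline
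\end{tabular}
\caption{\label{tab:forms} Symbols of the ten classes. In the last column, $q$ is regarded as a complex matrix.}
\end{table}

\subsection{Topological phases}

A gapped symbol is {\em atomic} if it does not depend on $w$. Two gapped symbols $q,q'$ of class $X$ are in the same {\em phase} if, for some atomic $c,c'$ of that class, $q\oplus c$ and $q'\oplus c'$ are joined by a continuous path of gapped symbols of class $X$. The phases $[q]$ form an abelian group $\cP$ under direct sum.

Setting $w_j=1$ defines commuting idempotent endomorphisms $e_j$ of $\cP$. For $I\subseteq\{1,\dots,D\}$, let $\pi_I\equiv\prod_{j\in I}(1-e_j)\prod_{j\notin I}e_j$. Since $\pi_\emptyset=0$,
\begin{equation}
\label{eq:split}
\cP=\bigoplus_{I\neq\emptyset}\pi_I\cP,\qquad \pi_I\cP\cong\cT_X(|I|).
\end{equation}
Here $\cT_X(m)$ is the entry of the tenfold way in dimension $m$. It has period eight in $m$ and is listed in Table~\ref{tab:main}. The component with $|I|=D$ is the {\em strong invariant}, and a phase is {\em strong} if this component is non-zero. We denote by $\cP_1\equiv\bigoplus_j\pi_{\{j\}}\cP$ the subgroup generated by symbols in one variable, that is, by stacks of chains.

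If $E_-$ is the bundle of negative-energy states over a $2n$-dimensional torus, its $n$th Chern number is $\Ch_n\equiv\int{\rm ch}_n(E_-)$. Besides Eq.~\eqref{eq:split}, we use the following standard facts \cite{srfl,kitaev09,ryu,fm}.
\begin{itemize}
\item[(P1)] $\cT_X(1)$ is generated by $q=w$ in classes AIII, BDI and CII, and by $q=\left[\begin{smallmatrix}0&w\\-w^{-1}&0\end{smallmatrix}\right]$ in classes D and DIII. It vanishes in the other classes.
\item[(P2)] $\cT_X(2n)$ is infinite in class A, in classes AI and AII for even $n$, and in classes D and C for odd $n$. In these cases $\Ch_n$ maps it isomorphically onto $\Z$ or $2\Z$, as tabulated. In all other cases it is $0$ or $\Z_2$.
\item[(P3)] The group $\cT_X(2)=\Z_2$ of class AII (DIII) is generated by a Hamiltonian of class A (D) with odd Chern number, together with its time reverse. On symbols, this doubling is the inclusion $\CC\subset\HH$ ($\R\subset\CC$).
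\item[(P4)] For $D=3$ and classes AIII, DIII and CI, the strong invariant is the {\em winding number}: the pullback under $q$ of the generator of $H^3({\rm GL}_n(\CC);\Z)$, evaluated on the Brillouin torus.
\end{itemize}

\subsection{Witt groups of Laurent polynomial rings}

Let $A$ be a real algebra with involution $*$. The Witt group $\Witt^\varepsilon(A)$ consists of the invertible matrices $q=\varepsilon q^*$ over $A$, under direct sum, modulo two operations. These are congruence $q\mapsto g^*qg$, with $g$ invertible over $A$, and addition of the hyperbolic form $\left[\begin{smallmatrix}0&1\\ \varepsilon&0\end{smallmatrix}\right]$. Over $\F$ itself, diagonalization shows that the Witt groups are cyclic, with the following $1\times1$ generators:
\begin{equation}
\label{eq:witt0}
\begin{array}{c|cccc}
 & (\CC,\dagger) & (\R,\dagger) & (\HH,\dagger) & (\CC,{\rm t})\\ \hline
\Witt^+ & 1 & 1 & 1 & 1\\
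\Witt^- & i & \mbox{group is zero} & i & \mbox{group is zero}
\end{array}
\end{equation}
We need two classical theorems.

\begin{thm}[Grothendieck; Bass--Heller--Swan {\cite[Ch.~XII]{bass}}]
\label{thm:bhs}
Finitely generated projective $\Lambda_\F$-modules are stably free. If $g$ is invertible over $\Lambda_\F$, then for all large $N$ the matrix $g\oplus 1_N$ is a product of elementary matrices, constant invertible matrices, and matrices ${\rm diag}(w_j^{\pm1},1,\dots,1)$.
\end{thm}

\noindent An elementary matrix differs from the identity in one off-diagonal entry.

\begin{thm}[Shaneson, Novikov, Ranicki \cite{shaneson,novikov,ranicki73,ranicki78,ranicki80,mr}]
\label{thm:snr}
The free $L$-groups $L_m(A)$, $m\in\Z/4$, of real algebras with involution satisfy $L_0=\Witt^+$ and $L_2=\Witt^-$. They carry associative, bi-additive products $L_m(A)\times L_{m'}(A')\to L_{m+m'}(A\otimes_\R A')$, which in even degrees are given, up to sign, by the Kronecker product of matrices. Moreover:
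\begin{itemize}
\item[(i)] If $A$ is a division algebra, then $L_1(A)=L_3(A)=0$.
\item[(ii)] Let $w^*=w^{-1}$, and let $\sigma(w)\in L_1(\R[w^{\pm1}])$ be the symmetric signature of the circle. If all finitely generated projective $A$-modules are stably free, then
\[
L_m(A)\oplus L_{m-1}(A)\to L_m(A[w^{\pm1}]),\qquad (\alpha,\beta)\mapsto \alpha+\sigma(w)\otimes \beta,
\]
is an isomorphism.
\end{itemize}
\end{thm}

\section{Structural characterization of sweet spots}
\label{sec:structure}

\subsection{Extended and emergent zero modes}

Fix a direction $j$, and set the other variables equal to $e^{ik_\parallel}$, with $k_\parallel$ real. This gives a one-dimensional Hamiltonian $H(w_j;k_\parallel)$. Let $H_+$ be its compression to the sites $x\geq1$. A {\em boundary condition} is a Hermitian corner modification $W$, supported on the first $r$ sites. A {\em surface zero mode} is a square-summable solution of $(H_++W)\psi=0$.

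\begin{defn}
A gapped Hamiltonian is {\em sweet} if $\Ker\bm H=\{0\}$. Its {\em penetration depth} $\xi(H)\geq0$ is defined by
\[
e^{-1/\xi(H)}\equiv\sup\big\{|z|\ :\ 0<|z|<1,\ \det H(z;k_\parallel)=0\mbox{ for some $j$ and $k_\parallel$}\big\},
\]
with $\xi(H)=0$ if the set is empty.
\end{defn}

Thus $\xi(H)$ is the largest decay length of zero-energy evanescent waves along the coordinate axes.

\begin{lem}
\label{lem:root}
Let $p=p^\dagger$ be a scalar Laurent polynomial. The non-zero roots of each restriction $p(\,\cdot\,;k_\parallel)$ are symmetric under $z\mapsto1/\bar z$. If $p$ is not constant, then for some $j$ and $k_\parallel$ this restriction has a non-zero root and does not vanish identically.
\end{lem}

\begin{proof}
The restriction is real on the unit circle, which gives the symmetry. If $p$ is not constant, then for some $j$, $k_\parallel$ and $m\neq0$ the coefficient of $w_j^m$ is non-zero. So is the coefficient of $w_j^{-m}$, its complex conjugate. A Laurent polynomial in one variable with at least two terms has a non-zero root.
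\end{proof}

\begin{thm}
\label{thm:char}
For a gapped Hamiltonian $H$, the following are equivalent:
\begin{itemize}
\item[(i)] $H$ is sweet.
\item[(ii)] $\xi(H)=0$.
\item[(iii)] $\det H$ is constant.
\item[(iv)] $H^{-1}$ has finite range; that is, the symbol $q$ is invertible over $\Lambda_\F$.
\item[(v)] For every $j$, $k_\parallel$ and boundary condition, every surface zero mode has finite support.
\end{itemize}
Furthermore, for every root $z$ in the definition of $\xi(H)$ there is a boundary condition with a surface zero mode $\psi_x=z^xu\neq0$.
\end{thm}

\begin{proof}
If $H(w)u=0$ at a point $w\in(\CC^\times)^D$, then $\{w^xu\}_x\in\Ker\bm H$. Hence (i) implies (ii). The gap excludes roots with $|z|=1$, so (ii) implies (iii) by Lemma~\ref{lem:root}. Cramer's rule gives (iv) from (iii). The inverse of $q$ has coefficients in $\F$ because the inverse is unique.

Given (iv), we have $\psi=\bm H^{-1}\bm H\psi$ for every sequence, which proves (i). If $\psi$ is a surface zero mode, extended by zero to $x\leq 0$, then the one-dimensional Hamiltonian maps it to a sequence of finite support. The same identity then proves (v).

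It remains to prove the last assertion, which also shows that (v) implies (ii). Let $H(z;k_\parallel)u=0$ with $u\neq0$, and $\psi_x=z^xu$ for $x\geq1$. The vector $\phi\equiv H_+\psi$ is supported on the first $r$ sites, and $\langle\phi|\psi\rangle$ is real. Let $\chi$ be the restriction of $\psi$ to these sites, rescaled so that $\langle\chi|\psi\rangle=1$. Then
\[
W\equiv-|\phi\rangle\langle\chi|-|\chi\rangle\langle\phi|+\langle\phi|\psi\rangle\,|\chi\rangle\langle\chi|
\]
is a boundary condition, and $W\psi=-\phi$.
\end{proof}

For the Majorana chain, $\det H=-(\mu+2t\cos k)^2-4\Delta^2\sin^2k$. Condition (iii) selects the atomic limit and the sweet spot $\mu=0$, $|t|=|\Delta|$, and nothing else.

\begin{remark}
It matters that (v) refers to all boundary conditions. One particular termination may have finitely supported zero modes although $H$ is not sweet. For $D\geq2$, however, it is enough to test boundary conditions that respect the symmetry class. By continuity of the roots we may take $k_\parallel\neq-k_\parallel$. If there is a chiral symmetry, we choose $u$ of definite chirality, and then $W$ is chiral. If there is an antiunitary symmetry, we multiply $W$ by a real trigonometric polynomial equal to $1$ at $k_\parallel$ and to $0$ at $-k_\parallel$, and add the symmetry image of the result.
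\end{remark}

The localization at a sweet spot does not need a flat or clean boundary. Let $H$ and $H^{-1}$ have range $r$, and let $C$ be any transformation of range $r$ of the sequences on a set $\Omega\subseteq\Z^D$. Call $x\in\Omega$ {\em clean} if two conditions hold. First, $\Omega$ contains all sites within distance $2r$ of $x$. Second, after a gauge transformation by site-dependent phases, which may depend on $x$, the rows of $C$ within distance $r$ of $x$ agree with those of $\bm H$.

\begin{coro}
\label{cor:decouple}
Every solution of $C\psi=0$, normalizable or not, vanishes at all clean sites. If the other sites are partitioned into sets at mutual distance greater than $2r$, then the restriction of $\psi$ to each set is again a solution.
\end{coro}

\begin{proof}
Extend $\psi$ by zero and pass to the gauge attached to a clean site $x$. Then $\bm H\psi$ vanishes within distance $r$ of $x$, so $\psi_x=(\bm H^{-1}\bm H\psi)_x=0$. For the second claim, each row of $C$ involves at most one of the sets.
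\end{proof}

In particular, there is no zero-energy tunneling between the edges of a sufficiently wide strip, whatever disorder is placed along them.

\subsection{A chiral sweet spot}

Consider the class-D symbol
\begin{equation}
\label{eq:theta}
\theta(w_1,w_2)\equiv\begin{bmatrix}w_1-w_1^{-1}&f\\-f^\dagger&w_2-w_2^{-1}\end{bmatrix},\qquad f\equiv1+w_2-w_1^{-1}+w_1^{-1}w_2 .
\end{equation}

\begin{lem}
\label{lem:theta}
The Hamiltonian $i\theta$ is sweet and has $\Ch_1=\pm1$. The forms $\theta(1,w_2)$ and $\theta(w_1,1)$ are congruent to the hyperbolic form. Finally, $\theta=\pm\sigma(w_1)\otimes\sigma(w_2)$ in $\Witt^-(\R[w_1^{\pm1},w_2^{\pm1}])$.
\end{lem}

\begin{proof}
On the torus, $|f|^2=4+4\sin k_1\sin k_2$. Hence $\det(i\theta)=-4$, and $i\theta$ is sweet with one negative band. Write the traceless part of $i\theta$ as a combination of Pauli matrices with coefficients $v_1,v_2,v_3$. Then $v_1-iv_2=if$ and $v_3=\sin k_2-\sin k_1$. Up to sign, $\Ch_1$ is the degree of $v/|v|$. The only preimage of the north pole is $k=(-\pi/2,\pi/2)$. There $\partial_{k_1}f=-1+i$ and $\partial_{k_2}f=-1-i$ are independent over $\R$, so the degree is $\pm1$.

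Each of $\theta(1,w_2)$ and $\theta(w_1,1)$ has a zero on the diagonal and a monomial off the diagonal. A diagonal congruence turns the monomial into $1$. An elementary congruence then removes the other diagonal entry.

By Theorems~\ref{thm:bhs} and~\ref{thm:snr} and Eq.~\eqref{eq:witt0}, the group $\Witt^-(\R[w_1^{\pm1},w_2^{\pm1}])$ is generated by $\sigma(w_1)\otimes\sigma(w_2)$. Congruent Hamiltonians have isomorphic bundles $E_-$, so $\Ch_1$ is a homomorphism from this group to $\Z$. It takes the value $\pm1$ on $\theta$. Hence $\theta$ is plus or minus the generator.
\end{proof}

Replacing $w_1$ by a power of $w_1$ gives a two-band sweet Hamiltonian with any prescribed Chern number.

\subsection{The periodic table}

The Witt group identifies congruent symbols, while a phase identifies homotopic ones. The next lemma shows that a congruence can change the phase only by a stack of chains.

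\begin{lem}
\label{lem:gauge}
Let $q$ be a gapped symbol and $g$ an invertible matrix over $\Lambda_\F$ of the same size. In the form classes, $[g^*qg]-[q]\in\cP_1$. In the other three classes, $[gq]-[q]\in\cP_1$.
\end{lem}

\begin{proof}
Write $g\cdot q$ for either action. After adding atomic bands, Theorem~\ref{thm:bhs} lets us assume that $g$ is elementary, constant, or a function of one variable. If $g$ is elementary, scaling its off-diagonal entry to zero gives a path from $g\cdot q$ to $q$.

Otherwise, let $c\equiv q(1,\dots,1)$, which is atomic. Conjugation by real rotations joins $g\oplus1$ to $1\oplus g$ through invertible matrices. Letting this path act on $q\oplus c$ gives $[g\cdot q]=[q]+[g\cdot c]$. The symbol $g\cdot c$ depends on at most one variable.
\end{proof}

We can now state the classification. Define subgroups $\cS_X(m)\subseteq\cT_X(m)$ as follows.
\begin{itemize}
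\item[(a)] For $m=1,2$, let $\cS_X(m)\equiv\cT_X(m)$.
\item[(b)] If $m=2n\geq4$ and $\cT_X(m)$ is infinite, let $\cS_X(m)$ consist of the elements with
\[
\Ch_n\in2^{n-1}\Z\quad\mbox{(classes A, AI, D)},\qquad \Ch_n\in2^{n}\Z\quad\mbox{(classes AII, C)}.
\]
\item[(c)] In all other cases, let $\cS_X(m)\equiv0$.
\end{itemize}

\begin{thm}
\label{thm:table}
In any class $X$ and any dimension $D$, a phase $\varphi\in\cP$ contains a sweet Hamiltonian if and only if $\pi_I\varphi\in\cS_X(|I|)$ for every non-empty $I\subseteq\{1,\dots,D\}$.
\end{thm}

\begin{table}[t]
\centering
\small
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|cccccccc|}
\hline
$X\,\backslash\, m$ &1&2&3&4&5&6&7&8\\ \hline
A &$0$&$\Z$&$0$&$2\Z\subset\Z$&$0$&$4\Z\subset\Z$&$0$&$8\Z\subset\Z$\\
AIII &$\Z$&$0$&$0\subset\Z$&$0$&$0\subset\Z$&$0$&$0\subset\Z$&$0$\\ \hline
AI &$0$&$0$&$0$&$2\Z$&$0$&$0\subset\Z_2$&$0\subset\Z_2$&$8\Z\subset\Z$\\
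BDI &$\Z$&$0$&$0$&$0$&$0\subset2\Z$&$0$&$0\subset\Z_2$&$0\subset\Z_2$\\
D &$\Z_2$&$\Z$&$0$&$0$&$0$&$4\Z\subset2\Z$&$0$&$0\subset\Z_2$\\
DIII &$\Z_2$&$\Z_2$&$0\subset\Z$&$0$&$0$&$0$&$0\subset2\Z$&$0$\\
AII &$0$&$\Z_2$&$0\subset\Z_2$&$4\Z\subset\Z$&$0$&$0$&$0$&$16\Z\subset2\Z$\\
CII &$2\Z$&$0$&$0\subset\Z_2$&$0\subset\Z_2$&$0\subset\Z$&$0$&$0$&$0$\\
C &$0$&$2\Z$&$0$&$0\subset\Z_2$&$0\subset\Z_2$&$8\Z\subset\Z$&$0$&$0$\\
CI &$0$&$0$&$0\subset2\Z$&$0$&$0\subset\Z_2$&$0\subset\Z_2$&$0\subset\Z$&$0$\\ \hline
\end{tabular}
\caption{\label{tab:main} The groups $\cS_X(m)\subset\cT_X(m)$. A single entry means that the two coincide. The tenfold-way groups $\cT_X(m)$ are periodic in $m$, but the subgroups $\cS_X(m)$ are not.}
\end{table}

\begin{proof}
Let $\cS\subseteq\cP$ be the set of phases that contain a sweet Hamiltonian. It is closed under sums. The generators in (P1) are sweet, and their inverses in $\cP$ are obtained by $w\mapsto w^{-1}$. Hence $\cP_1\subseteq\cS$. In classes AIII, BDI and CII, Lemma~\ref{lem:gauge} with $q=1$ gives $\cS=\cP_1$, which is the claim. From now on $X$ is a form class, with data $(\F,*,\varepsilon)$.

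{\it Step 1: generators.} Hyperbolic forms are atomic. By Lemma~\ref{lem:gauge}, $q\mapsto[q]$ therefore defines a homomorphism $\Witt^\varepsilon(\Lambda_\F)\to\cP/\cP_1$. By Theorem~\ref{thm:char}, $\cS$ is the preimage in $\cP$ of its image. In particular, $\cS$ is a group.

Write $\Witt^\varepsilon=L_l$, with $l=0$ or $2$. Theorem~\ref{thm:bhs} allows us to apply Theorem~\ref{thm:snr}(ii) once for each variable. Thus $\Witt^\varepsilon(\Lambda_\F)$ is generated by the elements $\big(\bigotimes_{j\in I}\sigma(w_j)\big)\otimes h$ with $h\in L_{l-|I|}(\F)$. These vanish for odd $|I|$, by Theorem~\ref{thm:snr}(i), and they are atomic for $I=\emptyset$. For $I=\{j_1<\dots<j_{2n}\}$, Lemma~\ref{lem:theta} identifies them, up to sign, with
\begin{equation}
\label{eq:gen}
\Theta_I\otimes h,\qquad \Theta_I\equiv\theta(w_{j_1},w_{j_2})\otimes\dots\otimes\theta(w_{j_{2n-1}},w_{j_{2n}}),\qquad h\in\Witt^{(-1)^n\varepsilon}(\F).
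\end{equation}
We may take for $h$ the generator in Eq.~\eqref{eq:witt0}.

Setting $w_j=1$ leaves $\Theta_I\otimes h$ unchanged if $j\notin I$. It gives zero in the Witt group if $j\in I$, again by Lemma~\ref{lem:theta}. The maps $e_j$ preserve $\cP_1$, so $[\Theta_I\otimes h]=\pi_I[\Theta_I\otimes h]$ modulo $\cP_1$. It follows that $\cS$ is the direct sum of $\cP_1$ and of the cyclic groups generated by
\[
\gamma_I\equiv\pi_I[\Theta_I\otimes h]\in\cT_X(2n),\qquad |I|=2n\geq2 .
\]
It remains to show that $\gamma_I$ generates $\cS_X(2n)$.

{\it Step 2: infinite groups.} Let $H_I\equiv i^n\Theta_I$, a tensor product of $n$ copies of $i\theta$. For a gapped Hamiltonian with $d$ bands and spectral bundles $E_\pm$, put
\[
s(H)\equiv[E_+]-[E_-]=d-2[E_-]
\]
in complex $K$-theory. Eigenvalues multiply under tensor products, so $s(H\otimes H')=s(H)s(H')$. By Lemma~\ref{lem:theta}, the Chern character of $s(i\theta)$ is $\pm2$ times the generator of the top cohomology of the two-torus. Hence the Chern character of $s(H_I)$ is $\pm2^n$ times the top generator of the $I$-torus, and
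\begin{equation}
\label{eq:chern}
\Ch_n(H_I)=\pm2^{n-1}.
\end{equation}
Applying $\pi_I$ does not change this number, because it only adds and subtracts phases that depend on fewer variables.

In class A, in class AI for even $n$, and in class D for odd $n$, the Hamiltonian of the symbol \eqref{eq:gen} is $\pm H_I$. In class AII for even $n$, and in class C for odd $n$, $h$ is the quaternion $1$, and the Hamiltonian consists of two copies of $\pm H_I$. Together with (P2), this proves (b). It also proves (a) for the infinite groups with $m=2$.

{\it Step 3: finite groups.} In all remaining cases $\cT_X(2n)$ is $0$ or $\Z_2$. For $n=1$ it is non-zero only in classes AII and DIII. There the symbol \eqref{eq:gen} is $i\theta$ regarded over $\HH$, and $\theta$ regarded over $\CC$, respectively. Both are generators by (P3). This completes (a).

For $n\geq2$ we must show that $\gamma_I=0$. By Eq.~\eqref{eq:witt0}, only four cases have $h\neq0$.
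\begin{itemize}
\item In class AII with odd $n$, and in class C with even $n$, the symbol is $\pm H_I$, respectively $\pm iH_I$, regarded over $\HH$. So $\gamma_I$ is the image of $\pi_I[\pm H_I]$ under a homomorphism $\cT_{\rm A}(2n)\to\cT_X(2n)$. By Eq.~\eqref{eq:chern}, $\pi_I[\pm H_I]$ is divisible by two, and its image vanishes.
\item In class DIII with odd $n\geq3$, $\gamma_I$ is the image of $\pi_I[\Theta_I]$ under a homomorphism $\cT_{\rm D}(2n)\to\cT_{\rm DIII}(2n)$. The Chern number \eqref{eq:chern} is a multiple of four. By (P2), $\pi_I[\Theta_I]$ is divisible by two, and its image vanishes.
\item In class CI with even $n$, the group $\cT_{\rm CI}(2n)$ is zero. \qedhere
\end{itemize}
\end{proof}

\begin{coro}
Every phase in dimension $D\leq2$ contains a sweet Hamiltonian. A phase in dimension $D=3$ contains one if and only if its strong invariant vanishes.
\end{coro}

\section{A minimal penetration depth}
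\label{sec:depth}

Theorems~\ref{thm:char} and~\ref{thm:table} show that $\xi(H)>0$ throughout a phase without a sweet spot. They leave open whether $\xi(H)$ can be tuned towards zero. Compactness does not settle this, since a sequence of normalized Hamiltonians with $\xi\to0$ may converge to a singular one, whose determinant vanishes identically. We will show that such a degenerating family can always be converted into an exactly sweet Hamiltonian with more bands.

\subsection{A bound for every phase without a sweet spot}

Let $\Lambda_\F((t))$ be the ring of formal series $\sum_jt^j\lambda_j$, with $\lambda_j\in\Lambda_\F$ and finitely many negative powers of $t$. The variable $t$ is central and fixed by the involution. The next proof combines Higman's linearization with the Riesz projection of a matrix pencil. Similar devices occur in the computation of the Witt group of $A[t,t^{-1}]$; see Ref.~\cite{op}.

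\begin{lem}
\label{lem:pencil}
Let $q(t)=\sum_{j=0}^mt^jq_j$, where the $q_j$ are symbols of class $X$, not necessarily gapped. Suppose that $q(t)$ is invertible over $\Lambda_\F((t))$. Then, for all small $t>0$, $q(t)$ is gapped and its phase contains a sweet Hamiltonian.
\end{lem}

\begin{proof}
In the three classes without a constraint, put $\varepsilon=1$ and ignore all statements about $*$.

We first reduce the degree in $t$. If $m\geq2$, consider
\[
Q_s(t)\equiv\begin{bmatrix}
q(t)-s^2t^mq_m& s\,t^{m-1}& s\,t\,q_m/2\\
\varepsilon s\,t^{m-1}&0&-\varepsilon\\
s\,t\,q_m/2&-1&0
\end{bmatrix},\qquad 0\leq s\leq1,
\]
where scalars stand for multiples of the identity. This is a symbol of class $X$. Its lower $2\times2$ block $c$ is atomic, and the Schur complement of $c$ is $q(t)$ for every $s$. Hence $Q_s(t)$ is invertible over $\Lambda_\F((t))$, and for real $t$ it is gapped exactly when $q(t)$ is. Now $Q_0=q\oplus c$, while $Q_1$ has degree at most $m-1$. By induction, we may assume that $q(t)=a+tb$.

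Write $(a+tb)^{-1}=\sum_jt^jG_j$. The $G_j$ are matrices over $\Lambda_\F$ with $G_j^*=\varepsilon G_j$, they vanish for very negative $j$, and
\begin{equation}
\label{eq:rec}
aG_j+bG_{j-1}=\delta_{j0}=G_ja+G_{j-1}b .
\end{equation}
For $l<0$, we evaluate $G_laG_{j+1}$ with each of these two relations and compare. The result is
\[
G_lbG_j=G_{l-1}bG_{j+1}+\delta_{j,-1}G_l .
\]
Iterating from $l=-1$ until $G_l$ vanishes gives
\begin{equation}
\label{eq:riesz}
G_{-1}bG_j=\begin{cases}G_j&\mbox{if }j<0,\\0&\mbox{if }j\geq0.\end{cases}
\end{equation}

Let $b'\equiv bG_{-1}b$, which is a symbol of class $X$, and let $\Gamma(t)\equiv\sum_{j\leq0}t^jG_j$, which is a finite sum. Equations~\eqref{eq:rec} and~\eqref{eq:riesz} give
\[
(a+tb')\,\Gamma(t)=\sum_{j\leq0}t^j(aG_j+bG_{j-1})=1,\qquad (b-b')\,\Gamma(t)=bG_0 .
\]
The first identity shows that $a+tb'$ is sweet for every real $t\neq0$. Together, the two identities give
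\[
\big(a+tb'+s\,t\,(b-b')\big)\,\Gamma(t)=1+s\,t\,bG_0 .
\]
For small $t>0$ the right-hand side is invertible on the whole torus, for all $s\in[0,1]$. The first factor on the left is therefore a gapped path from $a+tb'$ to $a+tb$.
\end{proof}

\begin{thm}
\label{thm:depth}
For every $D$, $d$ and $r$ there is a constant $\xi_*(D,d,r)>0$ with the following property. Let $H$ be a gapped Hamiltonian of any class in dimension $D$, with $d$ bands and range $r$. If the phase of $H$ violates the condition of Theorem~\ref{thm:table}, then
\[
\xi(H)\geq\xi_*(D,d,r).
\]
\end{thm}

\begin{proof}
Fix the class. The symbols with the given $d$ and $r$ form a finite-dimensional real vector space. The gapped ones form an open subset, which is semialgebraic by the Tarski--Seidenberg theorem. This subset has finitely many connected components, each of them semialgebraic \cite{bcr}. Each component is invariant under positive rescaling and lies in a single phase. It suffices to show that if $\inf_U\xi=0$ on a component $U$, then the phase of $U$ contains a sweet Hamiltonian.

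Write $\det H=\sum_xc_xw^x$. For gapped $H$ the determinant has constant sign on the torus, so its mean $c_0$ is non-zero. Put
\[
\delta(H)\equiv c_0^{-2}\sum_{x\neq0}|c_x|^2 .
\]
This function is semialgebraic and invariant under rescaling.

We claim that $\xi(H_n)\to0$ implies $\delta(H_n)\to0$. Normalize the coefficient vectors of the polynomials $\det H_n$, and let $p\neq0$ be the limit of a subsequence. Suppose that $p$ is not constant, and take $j$, $k_\parallel$ and a root $z\neq0$ from Lemma~\ref{lem:root}. By Hurwitz's theorem, $\det H_n(\,\cdot\,;k_\parallel)$ has roots $z_n\to z$ along the subsequence. One of $z_n$ and $1/\bar z_n$ is a root inside the unit disk. It stays away from zero, contrary to $\xi(H_n)\to0$. So every such limit is constant, which proves the claim.

Thus $\inf_U\delta=0$. By semialgebraic choice, there is a semialgebraic map $\tau\mapsto q(\tau)\in U$, for $0<\tau<1$, with $\delta<\tau$. Semialgebraic functions have convergent Puiseux expansions near $0^+$ \cite{bcr}. Substitute a power of $t$ for $\tau$, and rescale by another power of $t$. We obtain a convergent power series $q(t)=\sum_{j\geq0}t^jq_j$ of symbols of range $r$, which lies in $U$ for small $t>0$ and has $\delta\to0$ as $t\to0$.

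The coefficients $c_x(t)$ are analytic, and $c_x(t)/c_0(t)\to0$ for $x\neq0$. If $\ell$ is the order of vanishing of $c_0(t)$, it follows that
\begin{equation}
\label{eq:det}
\det H(t)=\lambda t^\ell+O(t^{\ell+1})
\end{equation}
coefficient by coefficient, with a {\em constant} $\lambda\neq0$.

Equation~\eqref{eq:det} depends only on $q(t)$ modulo $t^{\ell+1}$. It therefore holds uniformly along the segment from $q(t)$ to its Taylor polynomial $\tilde q(t)$ of degree $\ell$. For small $t>0$ this segment is gapped, so $\tilde q(t)\in U$. Moreover, the right-hand side of Eq.~\eqref{eq:det} is a unit of $\Lambda_\CC((t))$. By Cramer's rule, $\tilde q(t)$ is invertible over $\Lambda_\CC((t))$, and by uniqueness of the inverse it is invertible over $\Lambda_\F((t))$. Lemma~\ref{lem:pencil} completes the proof.
\end{proof}

\begin{remark}
The dependence on $d$ cannot be removed. Grouping $N^D$ sites into one cell preserves the strong invariant and does not increase the range. It replaces every root $z$ by $z^N$, and so it divides $\xi$ by $N$.
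\end{remark}

\subsection{An explicit bound for winding numbers}

The {\em amoeba} of a non-zero Laurent polynomial is the image of its zero set under the map $w\mapsto(\log|w_j|)_j$. Each component of its complement is convex \cite[Ch.~6]{gkz}. In two variables, its area is at most $\pi^2$ times the area of the Newton polygon \cite{pr}. These two facts give an explicit bound for the strong three-dimensional phases of classes AIII, DIII and CI. The proof does not use Witt groups.

\begin{thm}
\label{thm:explicit}
Let $H=\left[\begin{smallmatrix}0&q\\q^\dagger&0\end{smallmatrix}\right]$ be a gapped Hamiltonian in dimension three, with $d$ bands, range $r$ and non-zero winding number. Then
\[
\xi(H)\geq\frac{1}{\sqrt2\,\pi\,d^2r^2}>\frac1{5d^2r^2}.
\]
\end{thm}

\begin{proof}
The size $n=d/2$ of $q$ is at least two, since $H^3({\rm GL}_1(\CC);\Z)=0$. Fix a finite $\kappa$ with $0<\kappa<1/\xi(H)$. The polynomial $\det q$ divides $\det H$. By the definition of $\xi$ and the symmetry of the roots, its amoeba misses the segment $[-\kappa,\kappa]$ of each coordinate axis. By convexity, it misses the square
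\[
\Sigma\equiv\{(\mu_1,\mu_2,0):|\mu_1|+|\mu_2|\leq\kappa\},
\]
whose area is $2\kappa^2$. Hence $q$ is invertible on the torus $\{|w_j|=e^{\mu_j}\}$ for every $\mu\in\Sigma$, and it has the same non-zero winding number on all these tori. These two properties survive small changes in the coefficients of $q$.

Let $q'$ consist of the first $n-1$ rows of $w_3^rq$. Let $m_1$ and $m_2$ be its minors without the first and without the last column. They are polynomials in $w_3$ of degree at most $N\equiv2r(n-1)$, and their exponents in $w_1,w_2$ lie in $[-N/2,N/2]$. Let $R(w_1,w_2)$ be their $2N\times2N$ Sylvester determinant with respect to $w_3$. The exponents of $R$ lie in $[-N^2,N^2]^2$.

The coefficients of $R$ are polynomials in those of $q$, and they do not all vanish identically. Indeed, if $q'$ has $1$ on the diagonal, $w_3^{2r}$ just above it and zeros elsewhere, then $m_1=w_3^N$, $m_2=1$ and $R=\pm1$. After a small change of $q$ as a complex matrix of range $r$, we may therefore assume that $R\neq0$. The amoeba of $R$ then has area at most $4\pi^2N^4$.

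Suppose that $2\kappa^2>4\pi^2N^4$. Then some point of $\Sigma$ has $(\mu_1,\mu_2)$ outside this amoeba. Consequently, $m_1$ and $m_2$ have no common zero on the four-manifold
\[
Y\equiv\{|w_1|=e^{\mu_1},\ |w_2|=e^{\mu_2},\ |w_3|\leq1\}.
\]
So $q'$ maps $Y$ into the space $V$ of $(n-1)\times n$ matrices of full rank.

Deleting the last row defines a map ${\rm GL}_n(\CC)\to V$. Its restriction to ${\rm SU}(n)$ is a homotopy equivalence, so the generator of $H^3({\rm GL}_n(\CC);\Z)$ is pulled back from $V$. Since $q'$ extends from $\partial Y$ to $Y$, the winding number of $w_3^rq$ on $\partial Y$ is zero. Winding numbers add under products and vanish for scalars, so the same holds for $q$. This is a contradiction. Hence $\kappa\leq\sqrt2\,\pi N^2\leq\sqrt2\,\pi d^2r^2$ for every admissible $\kappa$.
\end{proof}

\section{Application: vortices at the chiral sweet spot}
\label{sec:app}

The symbol \eqref{eq:theta} has a simple form in real space. Place a Majorana operator $\gamma_x$ on every site of the square lattice. Color a plaquette black if the coordinates of its lower left corner have an even sum, and white otherwise. Number the corners $P_1,\dots,P_4$ of a black plaquette $P$ counterclockwise, starting from the lower left. For signs $s_{P,a}=\pm1$, let
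\[
\widehat H\equiv\frac i2\sum_{P\ {\rm black}}\ \sum_{a<b}s_{P,a}s_{P,b}\,\gamma_{P_a}\gamma_{P_b}\equiv\frac i4\sum_{x,y}M_{xy}\gamma_x\gamma_y,\qquad M^T=-M .
\]
If all signs are $+1$, the symbol of $M$ is $\theta$, for the unit cell $\{(0,0),(1,0)\}$ and the primitive vectors $(1,1)$ and $(-1,1)$. The model is then a gapped superconductor with Chern number $\pm1$.

Orient every lattice edge counterclockwise around its black plaquette, and hence clockwise around its white one. In the uniform model, the product of the $M_{xy}$ over the four oriented sides $x\to y$ of a white plaquette is $-1$. We call a white plaquette $V$ a {\em vortex} if this product is $+1$. In that case the conditions
\begin{equation}
\label{eq:vortex}
\psi^V_y=-M_{xy}\,\psi^V_x\qquad\mbox{for each side $x\to y$ of $V$}
\end{equation}
are consistent. Up to sign, they define a vector $\psi^V$ with entries $\pm1/2$ on the corners of $V$ and zero elsewhere.

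\begin{thm}
For every choice of signs, the solutions of $M\psi=0$ are exactly the superpositions, finite or infinite, of the four-site modes $\psi^V$ of the vortices.
\end{thm}

\begin{proof}
Let $J_P(x)$ be the contribution of the black plaquette $P$ to $(M\psi)_x$. Then $(M\psi)_x=J_P(x)+J_{P'}(x)$, where $P$ and $P'$ are the two black plaquettes containing $x$. Within $P$, put $\phi_a\equiv s_{P,a}\psi_{P_a}$ and
\[
\eta_a\equiv s_{P,a}J_P(P_a)=\sum_b{\rm sgn}(b-a)\,\phi_b .
\]
With the convention $\phi_5=-\phi_1$ and $\eta_5=-\eta_1$, we have $\eta_a-\eta_{a+1}=\phi_a+\phi_{a+1}$ for $a=1,\dots,4$. Equivalently, along every side $x\to y$ of $P$,
\begin{equation}
\label{eq:side}
J_P(y)+\psi_y=M_{xy}\big(J_P(x)-\psi_x\big).
\end{equation}

Take first $\psi=\psi^V$. Only the four black plaquettes adjacent to $V$ contribute. If $P$ shares the side $x=P_a\to y=P_{a+1}$ with $V$, then $\phi_{a+1}=-\phi_a$ and the other two entries vanish. Hence $J_P(x)=-\psi_x$, $J_P(y)=\psi_y$, and $J_P$ vanishes at the other two corners. Every corner of $V$ begins one side and ends another, so $M\psi^V=0$.

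Conversely, let $M\psi=0$. To an edge $x\to y$ with black plaquette $P$, assign the number $\alpha\equiv(\psi_x-J_P(x))/2$. The next side of its white plaquette starts at $y$ and belongs to the other black plaquette $P'$ at $y$. Since $J_{P'}(y)=-J_P(y)$, Eq.~\eqref{eq:side} shows that this next side carries the number $-M_{xy}\alpha$. Going once around, we find that $\alpha$ vanishes on every white plaquette that is not a vortex. On a vortex $V$ it is a fixed multiple of the value of $\psi^V$ at the starting point of the side. Finally, the two edges that start at a site $x$ belong to the two white plaquettes at $x$, and their numbers add up to $\psi_x$. So $\psi$ is a superposition of the $\psi^V$.
\end{proof}

Thus $2m$ vortices, no two of which share a corner, carry exactly $2m$ Majorana zero modes. Their supports are disjoint and their energy is exactly zero at any such separation. This is the behavior found in Ref.~\cite{bauer} on the twelve-site plaquettes of the star lattice. Corollary~\ref{cor:decouple} adds that, for well-separated vortices, zero modes keep a finite support under arbitrary local changes of the couplings in the cores.

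\section{Summary and Outlook}

We have determined which stable phases of translation-invariant, finite-range free fermions admit a sweet spot. The result gives one precise answer to the question of Ref.~\cite{caov} about non-unitary translation symmetry. The space $\Ker\bm H$ of extended zero-energy solutions is a representation of the translation group. In one and two dimensions, topology never forces this representation to be non-zero. In a strong three-dimensional phase it always does. For a given number of bands and range, topology also keeps one of the characters of this representation within a bounded distance of the unitary ones.

Several questions remain. We have no explicit value of $\xi_*$ for the $\Z_2$ phases, including the strong topological insulator, and we do not know the optimal power of $d$ in Theorem~\ref{thm:explicit}. Crystalline symmetries would call for equivariant Witt groups. Finally, it is unclear what should replace a finite-range inverse in the presence of interactions.

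\section{Appendix: Sweet spots without translation symmetry}

Let $\cA_D(\F)$ be the following additive category. Its objects are the Hilbert spaces $\bigoplus_{x\in\Z^D}\F^{n_x}$, with each $n_x$ finite. Its morphisms are the bounded $\F$-linear operators of finite range, and its involution is the adjoint. A {\em disordered symbol} is an endomorphism $q$ that satisfies the constraint of Table~\ref{tab:forms}, with $\dagger$ the adjoint and ${\rm t}$ the transpose. It is gapped if it has a bounded inverse.

Strong invariants are defined in this setting through the Roe algebra $C^*_\F(\Z^3)$, the norm closure of the bounded, locally compact operators of finite range \cite{kubota,em}. Five classes have one in three dimensions:
\begin{itemize}
\item in classes AIII, DIII and CI, the class of $q$ in $K^{\rm top}_1(C^*_\CC(\Z^3))=\Z$;
\item in class CII, the class of $q$ in $K^{\rm top}_1(C^*_\HH(\Z^3))=\Z_2$;
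\item in class AII, the class of the negative spectral projection of $q$ in $K_0(C^*_\HH(\Z^3))=\Z_2$.
\end{itemize}

\begin{thm}
Let $q$ be a gapped disordered symbol on $\Z^3$ in one of these classes. If $q^{-1}$ has finite range, then the strong invariant of $q$ vanishes.
\end{thm}

\begin{proof}
We follow the delooping argument of Pedersen and Weibel \cite{pw}, and check that it stays within bounded operators. Let $E_m$ denote either the non-connective algebraic $K$-groups or the groups $L_m^{-\infty}$ of an additive category with involution. Both assign long exact sequences to Karoubi filtrations \cite{cp}. Both vanish on a category with an Eilenberg swindle, that is, an additive functor $S$ with a natural isomorphism ${\rm id}\oplus S\cong S$, compatible with the involution.

Let $\cA^+\subset\cA_D$ be the full subcategory of objects supported in $x_D\geq0$. Let $\cA^-$ consist of the objects supported in $x_D\leq N$ for some $N$, and let $\cA^0\equiv\cA^+\cap\cA^-$. Morphisms have finite range, so splitting objects along the planes $x_D=N$ makes $\cA^0\subset\cA^+$ and $\cA^-\subset\cA_D$ Karoubi filtrations. Their quotients are equivalent. Forgetting $x_D$ gives an equivalence $\cA^0\simeq\cA_{D-1}$.

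On $\cA^\pm$, let $S$ be the direct sum of the translates by $0,\pm1,\pm2,\dots$ in the last direction. Only finitely many summands meet any site. A morphism is sent to a direct sum of its translates, which has the same norm and range. Shifting the summands gives a natural unitary ${\rm id}\oplus S\cong S$ of range one. Hence $E_m(\cA^\pm)=0$, and
\[
E_m(\cA_D)\cong E_m(\cA_D/\cA^-)\cong E_m(\cA^+/\cA^0)\cong E_{m-1}(\cA_{D-1}).
\]
It follows that $E_m(\cA_3(\F))\cong E_{m-3}(\F)$.

The negative $K$-groups of a division algebra vanish, so $K_m(\cA_3(\F))=0$ for $m\leq2$. By hypothesis, $q$ is an automorphism in $\cA_3(\F)$. In the four chiral classes, its strong invariant is the image of its class in $K_1(\cA_3(\F))=0$, and so it vanishes.

In class AII, we use the Rothenberg sequences \cite{lower}. They identify the groups $L^{-\infty}_m$ with the free $L$-groups whenever the reduced $K_0$ and all negative $K$-groups vanish. This applies both to $\HH$ and to $\cA_3(\HH)$. The Witt group of $\cA_3(\HH)$ is therefore $L_{-3}(\HH)$, which is zero by Theorem~\ref{thm:snr}(i). Thus
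\[
q\oplus c=g^\dagger c'g
\]
for some on-site hyperbolic forms $c,c'$ and some isomorphism $g$ of $\cA_3(\HH)$.

Write $g=u|g|$, where $u$ is unitary and a norm limit of finite-range operators. The gapped path $|g|^su^\dagger c'u|g|^s$, $0\leq s\leq1$, shows that the negative projections of $q\oplus c$ and $c'$ have the same class in $K_0(C^*_\HH(\Z^3))$. The negative projections of $c$ and $c'$ are on-site, so their classes come from $K_0(\cA_3(\HH))=0$. Hence the class of the negative projection of $q$ is zero.
\end{proof}

\end{document}
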